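# A SCALED TRUST REGION METHOD WITH A COST-INDEPENDENT LINEAR RATE FOR CONVEX MULTICOMMODITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convex multicommodity flow problems may be solved through a sequence of linear single-commodity network problems. Chen and Meyer gave a trust region method of this kind and proved that, for continuously differentiable costs, its accumulation points are optimal. We give a different trust region method, with subproblems of the same kind, for arbitrary finite convex arc costs. If the problem has a solution, the feasible flows that the method reports converge to one optimal flow, and the objective error decreases geometrically in the total number of subproblems solved. No differentiability, strict convexity or growth condition is assumed. The ratio of convergence depends only on the number $N$ of variables and on a supplied bound $K$ for a condition number of the constraint matrix. An explicit bound is given, which is polynomial in the number of commodities but exponential in the number of arcs.

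The trust region is a product of rectangles, one in the flow-price plane of each variable. Outside the network solver, only a fixed number of vectors is stored. Each further bit of accuracy costs $O(K^3N^2)$ rounds of independent subproblems. The results are theoretical and assume exact real arithmetic.

## 1. Introduction

Separable approximation allows a convex problem with block-structured constraints to be treated one block at a time. The algorithm PLTR of [Chen and Meyer 86] combines such an approximation with a scale factor, a rectangular trust region and piecewise-linear interpolation. In traffic assignment, its subproblems are linear network problems, one for each commodity. The main result of that paper (Theorem 4.7) is that every accumulation point of the iterates is optimal when the costs are convex and continuously differentiable. It provides neither a limit nor a rate.

The obstacle to a rate is that progress may require several commodities to exchange flow on an arc whose cost is sharply curved, in order to gain on another arc whose cost is nearly flat. No single scale factor suits both arcs, and the mismatch may grow without bound near the solution.

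We use two devices to remove this obstacle. The first is a trust region for prices as well as flows. Each variable has a rectangle that contains its optimal value and optimal price. An approximating problem scaled to one rectangle, and solved to a fixed accuracy, suffices to halve the area of that rectangle. The second device is a rule for choosing the next rectangle. Passing to a much finer scale is expensive, and the rule makes such passages rare. Their total cost is therefore proportional to the number of bits of accuracy obtained.

For every solvable problem with finite convex arc costs, the resulting algorithm has a convergent sequence of flows and a linear rate in objective value (Theorem 4.4). It must be given a bound on a condition number of the constraints. The costs and demands affect the constant in the error estimate, but not the ratio. The algorithm is not PLTR itself, and Example 1 shows that some change is necessary for nondifferentiable costs. Most of the theory is developed for general separable convex programs with linear constraints.

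## 2. The Multicommodity Problem

Let $E$ be a directed network with $m$ nodes, $n$ arcs and node-arc matrix $A$, shared by $k$ commodities. The problem is

$$\min\ f(x):=\sum_{j=1}^n f_j(x_{1j}+\cdots+x_{kj})\quad s.t.\quad Ax_q=b_q,\ \ x_q\ge 0,\ \ q=1,\dots,k. \tag{MCP}$$

Each $f_j:R\to R$ is convex, and we can evaluate a subgradient at any point. The optimal value is $f^*$.

Earlier results on rates fall into three groups.

(1) Gradient projection and related descent methods converge linearly under curvature assumptions, with ratios that depend on the costs [Bertsekas and Gafni 82], [Luo and Tseng 92]. The same is true of the block method with an adaptive scale factor in [Dünner, et al, 18]. For costs that grow more slowly than a quadratic near the solution, error bound theory gives sublinear estimates [Bolte, et al, 17].

(2) For linear programs, restarted first-order methods converge linearly, with ratios that depend on the costs and right-hand side [Applegate, et al, 23]. The closest result to ours is that of [Cole, et al, 24], where those data enter only through logarithms. It is restricted to linear programs, and its iteration count grows as the cube of the number of bits of accuracy.

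(3) Geometric convergence for general separable convex costs is obtained in [Hochbaum and Shanthikumar 90] and [Chubanov 16] by solving linear programs that couple all the variables. Ellipsoid methods in the space of total flows need only $O(n^2)$ rounds of linear network problems per bit (see [Halbey, et al, 26]), but they update a dense matrix and retain earlier answers.

We do not improve the worst-case operation counts of the third group. Our method belongs with the first two, since its subproblems are coordinated by coordinatewise operations on a few vectors. We know of no earlier method of this type with a linear rate for arbitrary convex costs, even with a cost-dependent ratio.

With $t=\sum_q x_q$, $z=(x_1,\dots,x_k,t)$ and $N=n(k+1)$, MCP takes the form

$$\min\ \varphi(z):=\sum_{p=1}^N\varphi_p(z_p)\quad s.t.\quad z\in L,\ \ z_p\ge0\ \text{ for specified indices } p, \tag{P}$$

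where $L$ is an affine set and each $\varphi_p:R\to R$ is convex. Vector norms $|\cdot|$ and distances are Euclidean, and matrix norms are spectral. We use the following notation:

$W$ : the subspace parallel to $L$;

$P,\ Q$ : the orthogonal projections onto $W$ and $W^\perp$;

$\Gamma_p$ : the graph of the subdifferential of $\varphi_p$, with the sign constraint included if there is one (the characteristic curve of [Minty 60]);

$g_p(s)$ : a subgradient of $\varphi_p$ at $s$, or $-\infty$ if $s$ violates the sign constraint;

*optimal pair* : $z^*\in L$ and $y^*\in W^\perp$ with $(z_p^*,y_p^*)\in\Gamma_p$ for all $p$.

The first member of an optimal pair solves P. By monotonicity, if $(s',y')\in\Gamma_p$, then

$$g_p(s)\le y'\ \text{ for } s<s',\qquad g_p(s)\ge y'\ \text{ for } s>s'. \tag{2.1}$$

For MCP, $W^\perp$ consists of the vectors $(v_1,\dots,v_k,v_0)$ such that every $v_q+v_0$ is in the range of $A^T$. Our first lemma supplies an initial trust region.

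**Lemma 2.1** Let MCP be feasible, with total supply $S$. Suppose that for some $t_0\ge1$, arc lengths chosen from $\partial f_j(t_0)$ give no negative directed cycle. Put $U=S+nt_0$, let $G$ bound the absolute values of one subgradient of each $f_j$ at $-1$ and one at $U+1$, and put $M=\max\{U,mG\}$. Then there is an optimal pair with all entries in $[-M,M]$. If MCP has a solution, the hypothesis holds for every $t_0\geq 1$ larger than all its total arc flows.

Proof: Decompose a feasible flow into directed paths and cycles. Lower the weight of each cycle in turn until it vanishes or one of its arcs has total flow at most $t_0$. By the hypothesis and convexity, the cost does not increase. The surviving cycles have total weight at most $nt_0$, so all total flows are at most $U$. By compactness there is a solution $x^*$ with this property.

The optimality conditions give $v_{0j}\in\partial f_j(t_j^*)$ such that each $x_q^*$ is a minimum cost flow for the costs $v_0$, and $|v_{0j}|\le G$. Join a new source to every node of the residual network by an arc of length zero. The shortest distances are optimal potentials in $[-(m-1)G,0]$, so the reduced costs are at most $mG$ in absolute value. Their negatives form the required $v_q$.

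Finally, the costs $v_0$ associated with any solution give no negative directed cycle, and subgradients at $t_0>t_j^*$ are at least $v_{0j}$. □

Thus $M$ can be found by doubling $t_0$. Any feasible flow without cycles gives a starting point $z^0\in L\cap[-M,M]^N$.

For a positive diagonal matrix $D$, let $P_D$ be the projection onto $W$ that is orthogonal in the inner product $u\cdot Dv$. Then $DP_D=P_D^TD$, and $I-P_D^T$ is the corresponding projection onto $W^\perp$ for the weights $D^{-1}$. Hence the *condition number*

$$\chi:=\sup_D\ \max\{\|P_D\|,\|I-P_D\|\}\ \ge 1$$

is the same for $W$ and $W^\perp$. It is finite [Stewart 89], [Todd 90], and depends only on the constraint matrix. By [Dadush, et al, 24], $\chi\le(1+N^2\kappa^2)^{1/2}$. Here $\kappa$ is the largest absolute ratio of two nonzero entries of an elementary vector of $W$, that is, a nonzero vector of minimal support.

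**Lemma 2.2** For MCP, $\chi\le 2N(n+1)n^{n/2}$.

Proof: Take an elementary vector. For each commodity, choose a cycle basis for the circulations on that commodity's part of its support. Requiring the total flow to vanish outside the support gives a system with entries $0,\pm1$ in the cycle coefficients. This system has at most $n$ equations and a one-dimensional solution space. Hence there are at most $n+1$ cycles, and by Cramer's rule and Hadamard's inequality the coefficients may be taken to be integers of absolute value at most $n^{n/2}$. So $\kappa\le(n+1)n^{n/2}$. □

The algorithm uses the equations of P only through the following operation. A *round* of accuracy $\eta\in(0,1)$ takes $u\in R^N$ and returns $w\in W$ and $w'\in W^\perp$ with

$$|u-w-w'|\le\eta|u|.$$

By orthogonality, $w$, $w'$ and $w-w'$ are then within $\eta|u|$ of $Pu$, $Qu$ and $(P-Q)u$, respectively.

**Lemma 2.3** For MCP, a round can be carried out by solving $k$ independent linear network problems with $O(N/\eta)$ segments per arc, together with $O(N)$ further operations.

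Proof: Let $u=(u_1,\dots,u_k,u_0)\ne0$. Put $r=(u_0-\sum_qu_q)/(k+1)$ and $v_q=u_q+r$. Then $u$ is the orthogonal sum of $(v_1,\dots,v_k,\sum_q v_q)$ and $(-r,\dots,-r,r)\in W^\perp$. Let $\psi$ be the piecewise-linear interpolant of $s^2/2$ with mesh-size $h=\eta|u|/N$, and solve

$$\min\ \sum_j\psi(d_{qj})-v_q\cdot d_q\quad s.t.\quad Ad_q=0,\ \ |d_{qj}|\le2|u|. \tag{PL$_q$}$$

First omit the bounds. The objective is coercive, and every subgradient of $\psi$ at $s$ is within $h/2$ of $s$. So a solution and its node potentials satisfy

$$v_q=d_q+A^T\pi_q+\theta_q,\qquad |\theta_{qj}|\le h/2.$$

Thus $|d_q|\le|v_q-\theta_q|<2|u|$, and the bounds are inactive. Take

$$w=\Big(d_1,\dots,d_k,\sum_q d_q\Big),\qquad w'=\Big(A^T\pi_1-r,\dots,A^T\pi_k-r,\ \sum_q A^T\pi_q+r\Big).$$

The remainder $(\theta_1,\dots,\theta_k,\sum_q\theta_q)$ has norm at most $hN/2$. □

## 3. An Approximation Scaled to One Rectangle

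We begin by showing why the approximation of Chen and Meyer must be replaced.

**Example 1 :** Two commodities each send one unit, either by a free private route or by a route through one shared arc. Let $s_1,s_2$ be the amounts sent through that arc. Its cost is $2|s_1+s_2-1|$, and commodity 1 also pays $s_1$ on an access arc. The point $(1,0)$ has cost 1, and $(0,1)$ has cost 0. At $(1,0)$ the scaled separable approximation of the change in cost is $d_1+2|d_1|+2|d_2|$ for every positive scale factor. This is positive for $d\ne0$, and interpolation can only increase it. Hence PLTR cannot leave this point.

The analysis of the new approximation rests on three properties of $\chi$. They are proximity estimates of a familiar kind (compare [Hoffman 52] and [Vavasis and Ye 96]), and we include proofs of the forms needed. A *box* is a product of closed intervals.

**Lemma 3.1**

(a) Let $z\in L$, let $X$ be a box that meets $L$, and let $z+u$ be the point of $X$ nearest to $z$. Then $|Pu|\ge|u|/\chi$.

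(b) If $d_pe_p\ge0$ for all $p$, then $\min\{|d_l|,|e_l|\}\le\chi(|Qd|+|Pe|)$ for every $l$.

(c) Let $V,F,B$ partition the indices. There are linear maps from $\beta\in R^B$ to $d\in W$ and $e\in W^\perp$ such that $d_V=0$, $e_F=0$, $d_B-e_B=\beta$, and $|d|,|e|\le\chi|\beta|$.

Proof: (a) Take $z'\in X\cap L$ and put $d=z'-z-u$. Then $d_pu_p\ge0$ for all $p$. Approximate $(d,u)$ by pairs $(d^s,u^s)$ in which all these products are positive, so that $u^s=D_sd^s$ for positive diagonal $D_s$. Along a subsequence, $P_{D_s}$ tends to a projection $\Pi$ onto $W$ with $\|\Pi\|\le\chi$. Since $D_s(I-P_{D_s})$ is positive semidefinite, we obtain $u\cdot(I-\Pi)d\ge0$ in the limit. Also $d+u\in W$, so $(I-\Pi)d=-(I-\Pi)u$. Therefore

$$|u|^2\le u\cdot\Pi u=Pu\cdot\Pi u\le\chi|Pu||u|.$$

(b) By continuity we may assume $e=Dd$ with $D$ positive diagonal. Then

$$d=(I-P_D)d+P_Dd=(I-P_D)Qd+D^{-1}P_D^TPe,$$

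so $|d_l|\le\chi|Qd|+\chi|Pe|/D_{ll}$. This proves the claim if $D_{ll}\ge1$. Otherwise multiply by $D_{ll}$ to bound $|e_l|$.

(c) Let $D$ have entries $s$ on $V$, $1/s$ on $F$, and $1$ on $B$. Extend $\beta$ by zeros, and put

$$d=P_D\beta,\qquad e=D(d-\beta)=-(I-P_D^T)\beta.$$

All the requirements hold, except that $d_V=e_V/s$ and $e_F=d_F/s$. Let $s\to\infty$ along a sequence for which $P_D$ converges. □

From now on we fix $K\ge\chi$ and set

$$\varepsilon=\frac1{40K\sqrt N},\qquad H=\frac5\varepsilon,\qquad T=\lceil12000K^3N\rceil,\qquad\eta=\frac1{T^2}.$$

All rounds have accuracy $\eta$.

To *restore* $z\in L$ to within $\delta$ of a box $X$, repeat the following while $\mathrm{dist}(z,X)>\delta$: apply a round to the vector $u$ of Lemma 3.1(a), and replace $z$ by $z+w$. A point of $W^\perp$ is restored in the same way, using $w'$.

**Lemma 3.2** Suppose that $X$ meets $L$ and $\mathrm{dist}(z,X)=r>\delta$. Restoration takes at most $\lceil4K^2\ln(r/\delta)\rceil$ rounds and moves $z$ by at most $8K^2r$. The same holds with $W^\perp$ in place of $L$.

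Proof: By Lemma 3.1(a),

$$\mathrm{dist}(z+w,X)\le|u-w|\le|Qu|+\eta|u|\le\Big(1-\frac1{2K^2}+\eta\Big)|u|\le\Big(1-\frac1{4K^2}\Big)|u|.$$

Also $|w|\le2|u|$. Both bounds follow, and the case of $W^\perp$ is symmetric. □

Suppose now that every variable has a rectangle $Z_p\times Y_p$, with sides of positive lengths $a_p$ and $b_p$. Write $Z=\prod Z_p$ and $Y=\prod Y_p$. We say that $p$ *blocks* $l$ if

$$a_p>\varepsilon a_l,\qquad b_p>\varepsilon b_l,\qquad a_pb_p>2a_lb_l.$$

The approximation for index $l$ is built at points $\bar z\in L$ and $\bar y\in W^\perp$ under three conditions:

(C1) an optimal pair $(z^*,y^*)$ lies in $Z\times Y$;

(C2) $\mathrm{dist}(\bar z,Z)\le\varepsilon a_l$ and $\mathrm{dist}(\bar y,Y)\le\varepsilon b_l$;

(C3) no index blocks $l$.

We scale all flows by $a_l$ and all prices by $b_l$, writing $d=(z-\bar z)/a_l$ and $e=(y-\bar y)/b_l$. The optimal pair becomes $d^*\in W$, $e^*\in W^\perp$. Let

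$$V=\{p: a_p\le\varepsilon a_l\},\qquad F=\{p\notin V: b_p\le\varepsilon b_l\},$$

and let $B$ contain the other indices, including $l$. For $p\in B$, condition (C3) gives $a_p/a_l<2/\varepsilon$ and $b_p/b_l<2/\varepsilon$. With (C1) and (C2), this yields

$$|d_V^*|\le2\sqrt N\varepsilon,\qquad|e_F^*|\le2\sqrt N\varepsilon,\qquad|d_p^*-e_p^*|\le H\quad(p\in B). \tag{3.1}$$

The approximation fixes the flows in $V$ and the prices in $F$, much as widely separated layers are treated in [Vavasis and Ye 96]. It also replaces $\Gamma_l$ by the rising diagonal of its rectangle. If $(z_l^-,y_l^-)$ is the lower left corner, this is the line

$$(z_l^-+\lambda a_l,\ y_l^-+\lambda b_l),\qquad\lambda\in R. \tag{3.2}$$

On a maximal monotone curve in the plane, $d-e$ is an everywhere defined 1-Lipschitz function of $d+e$. We specify the approximating curves by such functions $\rho_p$:

for $p\in V$ : $\rho_p(s)=-s$;

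for $p\in F$ : $\rho_p(s)=s$;

for $p\in B$, $p\ne l$ : $\rho_p$ is the function of the scaled curve $\Gamma_p$, with its values truncated to $[-H,H]$;

for $p=l$ : $\rho_l$ is the constant $(z_l^--\bar z_l)/a_l-(y_l^--\bar y_l)/b_l$, which lies in $[-H,H]$ by (C2).

The map $\Theta(u)=(P-Q)\rho(u)$ is nonexpansive. It is the Peaceman-Rachford operator [Lions and Mercier 79] for the splitting of [Spingarn 83]. We apply the iteration of [Halpern 67],

$$u^0=0,\qquad u^{s+1}=\frac{s+1}{s+2}\,\Theta(u^s),\qquad s=0,\dots,T-1. \tag{3.3}$$

By [Lieder 21], if a nonexpansive $\Theta$ has a fixed point $u^\circ$, then this iteration satisfies

$$|u^T-\Theta(u^T)|\le 2|u^\circ|/(T+1). \tag{3.4}$$

In the computation, $\rho(u)$ is evaluated to within $1/(20T)$ in norm, and one round is used for $P-Q$. For $p\in B\setminus\{l\}$, the evaluation is a bisection on $d_p\in[(u_p-H)/2,(u_p+H)/2]$. By (2.1), one value of $g_p$ decides each bisection step. From the computed $u^T$ we form

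$$\lambda=\frac{\bar z_l-z_l^-}{a_l}+\frac{u_l^T+\rho_l}2, \tag{3.5}$$

and truncate it to $[0,1]$.

**Lemma 3.3** Assume (C1)-(C3), and let $\xi=(z_l^*-z_l^-)/a_l$ and $\omega=(y_l^*-y_l^-)/b_l$. The computed $\lambda$ satisfies

$$\min\{\xi,\omega\}<\lambda+\tfrac15,\qquad\max\{\xi,\omega\}>\lambda-\tfrac15.$$

Proof: We first find a fixed point. With the maps of Lemma 3.1(c), the continuous map $\beta\mapsto\rho_B(d(\beta)+e(\beta))$ takes $[-H,H]^B$ into itself. By Brouwer's theorem it has a fixed point. For this $\beta$, the vector $u^\circ=d+e$ satisfies $\rho(u^\circ)=d-e$ in every coordinate. Hence $\Theta(u^\circ)=u^\circ$, and

$$|u^\circ|\le\sqrt2\,\chi\sqrt N H\le283K^2N.$$

Next consider (3.3) without errors. Put $d=(u^T+\rho(u^T))/2$ and $e=(u^T-\rho(u^T))/2$. Then $u^T-\Theta(u^T)=2(Qd+Pe)$. By (3.4), both $|Qd|$ and $|Pe|$ are at most $283K^2N/T$.

Let $d'$ be $d-d^*$ with its $V$-entries set to zero, and let $e'$ be $e-e^*$ with its $F$-entries set to zero. Since $d_V=0$ and $e_F=0$, (3.1) gives

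$$\chi(|Qd'|+|Pe'|)\le K\big(566K^2N/T+4\sqrt N\varepsilon\big)<\tfrac3{20}.$$

The products $d_p'e_p'$ vanish on $V\cup F$. For $p\in B\setminus\{l\}$, (3.1) shows that $\rho_p(d_p^*+e_p^*)=d_p^*-e_p^*$. The Lipschitz property then gives $|d_p'-e_p'|\le|d_p'+e_p'|$, that is, $d_p'e_p'\ge0$.

Let $\lambda_0$ be the exact value of (3.5). Then $d_l'=\lambda_0-\xi$ and $e_l'=\lambda_0-\omega$. If their product is negative, $\lambda_0$ lies between $\xi$ and $\omega$. Otherwise Lemma 3.1(b) applies. In both cases $\lambda_0$ is at distance less than $3/20$ from the segment joining $\xi$ and $\omega$.

It remains to bound the computational error. The exact iterates satisfy $|u^s-u^\circ|\le|u^\circ|$, so $|\rho(u^s)|=|\Theta(u^s)|\le566K^2N$. We show by induction that the error in $u^s$ is at most $s/(10T)$. Given this, the input to the next round has norm at most $566K^2N+1\le T/20$. The round therefore adds an error of at most $1/(20T)$, and the bisection adds at most the same amount. Earlier errors are not amplified, since $\Theta$ is nonexpansive. This completes the induction.

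The error in (3.5) is thus at most $1/20$. Truncation cannot increase the distance to the segment, which lies in $[0,1]$. □

We now *cut* rectangle $l$ by two comparisons. Both use the diagonal (3.2) of the rectangle as it was before the cut.

(1) Let $(z',y')$ be the point with parameter $\lambda+1/5$. If $g_l(z')\ge y'$, intersect $Z_l$ with $(-\infty,z']$. Otherwise intersect $Y_l$ with $(-\infty,y']$.

(2) Let $(z',y')$ be the point with parameter $\lambda-1/5$. If $g_l(z')\le y'$, intersect $Z_l$ with $[z',\infty)$. Otherwise intersect $Y_l$ with $[y',\infty)$.

**Lemma 3.4** Under (C1)-(C3), a cut takes $T$ rounds and retains $(z_l^*,y_l^*)$. It multiplies the area by at most $1/2$, and each side length by at least $1/5$.

Proof: Consider comparison (1). If $g_l(z')\ge y'$ and $z_l^*>z'$, then $y_l^*\ge y'$ by (2.1). If $g_l(z')<y'$ and $y_l^*>y'$, then $z_l^*\ge z'$ by (2.1). Either case gives $\min\{\xi,\omega\}\ge\lambda+1/5$, contrary to Lemma 3.3. Comparison (2) is symmetric.

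If both comparisons act on the same side, the area is multiplied by at most $2/5$. Otherwise it is multiplied by at most $(\lambda+1/5)(6/5-\lambda)\le0.49$. Each side retains the parameters in $[\lambda-1/5,\lambda+1/5]\cap[0,1]$. □

## 4. A Trust Region Algorithm for Flows and Prices

The work of a cut does not depend on the accuracy already reached. The work of establishing (C2) may do so, because two rectangles can have very different shapes even when their areas agree. The algorithm therefore stays with one rectangle until that rectangle is blocked or has become thin. A blocking rectangle has neither side smaller than $\varepsilon$ times the corresponding current side, so the move to it is cheap.

Besides the rectangles and the base points $\bar z,\bar y$, the algorithm keeps an output point $\hat z\in L$ and an output box $X=\prod X_p$.

**Algorithm FPTR**

**step 0: initialization:** Take $K\ge\chi$, a bound $M>0$ on the absolute values of the entries of some optimal pair, and $z^0\in L\cap[-M,M]^N$. Set every $Z_p,Y_p,X_p$ to $[-M,M]$. Set $\bar z=\hat z=z^0$, $\bar y=0$, and $\nu=\nu_0:=\lceil N\log_2(1/\varepsilon)\rceil$.

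**step 1: begin stage $\nu$:** Set $\tau=M4^{-\nu}$ and $\delta=M2^{-\nu}$.

**step 2: begin a phase:** Choose an index $l$ with $\min\{a_l,b_l\}>\tau$. If there is none, go to step 5.

**step 3: restore:** Restore $\bar z$ to within $\varepsilon a_l$ of $Z$, and $\bar y$ to within $\varepsilon b_l$ of $Y$.

**step 4: switch or cut:** If some $p$ blocks $l$, set $l\leftarrow p$. Otherwise cut rectangle $l$. If now $\min\{a_l,b_l\}>\tau$, go to step 3. If not, set $\tau\leftarrow\tau/\varepsilon$ and go to step 2.

**step 5: update the output:** For each $p$ with $a_p\le\delta$, intersect $X_p$ with $Z_p$. For every other $p$, intersect $X_p$ with an interval that contains

$$Z_p':=\{s\in Z_p:\ (s,y)\in\Gamma_p\text{ for some }y\in Y_p\}$$

and extends at most $\delta$ beyond it on each side. Restore $\hat z$ to within $\delta$ of $X$, and report $z^\nu=\hat z$.

**step 6: recover a feasible flow (MCP only):** For each commodity, find a feasible flow nearest in the 1-norm to its part of $z^\nu$. Report these flows as $x^\nu$.

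**step 7: next stage:** Set $\nu\leftarrow2\nu$ and go to step 1.

Remarks:

1) The set $Z_p'$ is a closed interval containing $z_p^*$. For $s\in Z_p$, (2.1) shows that $s\ge\max Z_p'$ if $g_p(s)>\max Y_p$, and $s\le\max Z_p'$ otherwise. The lower endpoint is tested symmetrically. So step 5 needs $O(\nu)$ bisection steps per variable.

2) Step 6 consists of $k$ independent linear network problems, and we count it as one round.

3) Fix an optimal pair in the initial rectangles. Step 3 ensures (C2), and step 4 cuts only under (C3). By induction and Lemma 3.4, this pair stays in $Z\times Y$, and $z^*$ stays in $X$. Lemma 3.2 therefore applies to every restoration.

We first bound the work in a stage, and then the error at its end. The constants in all $O(\cdot)$ estimates are absolute.

**Lemma 4.1** Stage $\nu$ has at most $N$ phases and takes $O(K^3N^2\nu)$ rounds. When it reaches step 5, $\min\{a_p,b_p\}\le\delta$ for every $p$.

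Proof: Every area is at most $4M^2$, and a rectangle is cut only when its area exceeds $M^22^{-4\nu}$. So the stage has at most $N(4\nu+2)$ cuts.

Within a phase, follow $\log_2(a_lb_l/M^2)$ for the current index $l$. It starts above $-4\nu$ and never exceeds 2. A switch raises it by more than 1, and a cut lowers it by at most $\log_225<5$. A phase with $c$ cuts thus has at most $4\nu+2+5c$ switches. In particular, every phase ends.

Consider the final index of a phase with threshold $\tau$. It was chosen in step 2, or it blocked an index whose sides both exceeded $\tau$. In either case both its sides exceeded $\varepsilon\tau$ when the phase began. The final index of each earlier phase of the stage already had a side of length at most $\varepsilon\tau$. The final indices are therefore distinct, and there are at most $N$ phases. It follows that step 4 is executed $O(N\nu)$ times, and that at step 5

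$$\min\{a_p,b_p\}\le\tau\le M4^{-\nu}\varepsilon^{-N}\le\delta.$$

We now count the rounds spent restoring $\bar z$. The count for $\bar y$ is the same. At most one cut separates two successive restorations, so $\mathrm{dist}(\bar z,Z)\le4M$ at all times. There are three cases.

At the start of a phase, the tolerance is at least $\varepsilon M4^{-\nu}$. Restoration takes $O(K^2\nu)$ rounds, and this happens at most $N$ times.

After a cut, the distance is at most twice the old value of $a_l$, hence at most ten times the new value. Restoration takes $O(K^2\log(1/\varepsilon))$ rounds.

After a switch from $l$ to $p$, the distance is at most $\varepsilon a_l<a_p$, and the tolerance is $\varepsilon a_p$. Restoration again takes $O(K^2\log(1/\varepsilon))$ rounds.

Both $K^2\log(1/\varepsilon)$ and $T$ are $O(K^3N)$, so steps 2-4 take $O(K^3N^2\nu)$ rounds. In step 5 the initial distance is at most $(2N+1)M$, so that step adds $O(K^2\nu)$ rounds. □

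Let $\Lambda$ be a common Lipschitz constant of the functions $\varphi_p$ on $[-3M,3M]$. It exists because they are finite and convex, and the algorithm does not use it.

**Lemma 4.2** With $\delta=M2^{-\nu}$, the point $z^\nu\in L$ violates each sign constraint by at most $2\delta$, and

$$|\varphi(z^\nu)-\varphi(z^*)|\le N(4M+2\Lambda)\delta.$$

Proof: For each $p$ there is a point $(\zeta_p,v_p)\in\Gamma_p$ with

$$|\zeta_p|\le M,\qquad|\zeta_p-z_p^\nu|\le2\delta,\qquad|v_p-y_p^*|\le\delta.$$

If $a_p\le\delta$, take $(z_p^*,y_p^*)$. Otherwise $b_p\le\delta$ by Lemma 4.1, and we take the point of $Z_p'$ nearest to $z_p^\nu$, with a corresponding $v_p\in Y_p$. Since $\zeta$ satisfies the sign constraints, the first assertion follows.

The subgradient inequalities at $z_p^*$ and $\zeta_p$ give

$$0\le\varphi_p(\zeta_p)-\varphi_p(z_p^*)-y_p^*(\zeta_p-z_p^*)\le(v_p-y_p^*)(\zeta_p-z_p^*)\le2M\delta.$$

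Since $y^*\cdot(z^\nu-z^*)=0$, we also have $|y^*\cdot(\zeta-z^*)|\le2NM\delta$. Summing gives $|\varphi(\zeta)-\varphi(z^*)|\le4NM\delta$. Finally, $|\varphi(z^\nu)-\varphi(\zeta)|\le2N\Lambda\delta$. □

**Lemma 4.3** The sequence $\{z^\nu\}$ has length at most $8K^2(2N+1)M$ and converges to a solution of P.

Proof: The boxes $X$ are nested. Just before the restoration in step 5, $\mathrm{dist}(\hat z,X)$ is at most the preceding stage's $\delta$ (zero in the first stage) plus the decrease just made in the total length of the intervals $X_p$. Over all stages, these decreases sum to at most $2NM$, and the values of $\delta$ sum to at most $M$. Lemma 3.2 gives the bound on the length, so the sequence converges. Its limit is feasible and optimal by Lemma 4.2. □

These three lemmas hold for any problem P for which the data of step 0 are available. For MCP they lead to the main theorem.

**Theorem 4.4** Let the $f_j$ be finite convex functions, and suppose that MCP has a solution. Run FPTR with $M$ and $z^0$ from Section 2 and any $K\ge\chi$, for example the bound of Lemma 2.2.

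(a) The flows $x^\nu$ are feasible. Their sequence has finite length and converges to an optimal solution of MCP.

(b) There is an absolute constant $c$ such that, for every $i\ge cK^3N^2\nu_0$, the last flow $x$ reported within $i$ rounds satisfies

$$f(x)-f^*\ \le\ 4N^2M(M+\Lambda)\,\theta^{\,i},\qquad\theta=2^{-1/(2cK^3N^2)}.$$

Each round solves $k$ independent linear single-commodity network problems. The ratio $\theta$ does not depend on the costs or the demands.

Proof: Let $\hat x_q$ be the part of $z^\nu$ for commodity $q$. It satisfies $A\hat x_q=b_q$, and its entries are at least $-2\delta$. Decompose the circulation $x_q^\nu-\hat x_q$ into cycles that conform to its signs. Each cycle must increase the flow on an arc with $\hat x_{qj}<0=x_{qj}^\nu$. Otherwise its weight could be lowered, giving a nearer feasible flow.

The cycles therefore have total weight at most $2n\delta$. Step 6 thus changes each commodity flow by at most $2n\delta$ on each arc. These changes are summable over the stages, so (a) follows from Lemma 4.3.

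Each total flow changes by at most $2N\delta\le M$, and so remains in $[-3M,3M]$. By Lemma 4.2,

$$f(x^\nu)-f^*\le N(4M+2\Lambda)\delta+2nN\Lambda\delta\le4N^2M(M+\Lambda)2^{-\nu}.$$

Since $\nu$ doubles between stages, Lemma 4.1 gives an absolute $c$ such that stage $\nu$ ends within $cK^3N^2\nu$ rounds of the start. The last stage completed within $i\ge cK^3N^2\nu_0$ rounds therefore has $\nu>i/(2cK^3N^2)$. This proves (b). □

## 5. Computational Requirements

No numerical experiments are reported. The constants were chosen to keep the proofs short, and they are too large for direct use. The following remarks describe the resources that the method needs.

1) **rounds:** After initialization, an objective error $\Delta\in(0,1)$ is reached in

$$O\Big(K^3N^2\Big[N\log(2KN)+\log\frac{M(M+\Lambda)}{\Delta}\Big]\Big)$$

rounds. The magnitudes of the costs and demands enter only through the logarithm.

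2) **storage and coordination:** Outside the network solver, $O(N)$ real numbers are stored. The number of subgradient evaluations and other operations is at most $O(N\log(2KN))$ times the bound above. The number of segments in PL$_q$ is polynomial in $K$ and $N$, and does not grow with the accuracy. The projections may instead be computed exactly, by $k$ solves with the fixed matrix $AA^T$.

3) **unknown condition number:** Lemma 2.2 may greatly overestimate $\chi$. To avoid using it, for $s=1,2,\dots$ and $r=1,\dots,s$, run FPTR afresh with $K=2^r$ for at most $2^s/r^2$ rounds. Abandon a run if it meets an empty interval, and keep the best feasible flow reported (this requires values of $f$). Pass $s$ uses at most $2^{s+1}$ rounds. Once $s\ge\lceil\log_2(2\chi)\rceil$, it includes a valid run with $K\le4\chi$. The objective error therefore converges linearly, with $O(\chi^3N^2\log^2(2\chi))$ rounds per bit. Convergence of the flows is not asserted for this variant.

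4) **other linear forms:** Terms $f_j(c_j\cdot x)$ with only sign constraints on $x$ give $W=\{(x,Cx)\}$, where $C$ has rows $c_j$. A round then needs only products with $C$ and $C^T$. For $u=(u_1,u_2)$ and any $x$, take $w=(x,Cx)$ and $w'=(-C^T(u_2-Cx),\,u_2-Cx)$. The remainder is the residual of the system $(I+C^TC)x=u_1+C^Tu_2$. Gradient steps reduce it geometrically, at a ratio depending only on $\|C\|$.

## 6. Conclusions

A solvable multicommodity problem with finite convex arc costs can be decomposed by commodity so that the whole sequence of flows converges and the objective error decreases at a cost-independent linear rate. This replaces the subsequential conclusion of Chen and Meyer by a limit and a rate, and removes their differentiability assumption. It requires a different algorithm, whose trust regions bound prices as well as flows.

The rate concerns objective values, and none is claimed for the distance to the limit. The factor $K^3N^2$ is not claimed to be the best possible. One factor $N$ arises because the rectangles are cut one at a time, and it would be useful to know whether one approximating problem can cut many of them.
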